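# Complementarity and the Limits of Sharp Bounds in Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twinam (2017) uses supermodularity of individual responses to tighten the Makarov bounds on a treatment effect distribution in a randomized $2\times2$ experiment. This paper asks how much further they can be tightened. Fix $d$ thresholds. I show that every nonempty compact convex subset of $\{0<p_1<\dots<p_d<1\}$ is *exactly* the identified set for the effect's distribution function at those thresholds, in some experiment with bounded outcomes where the existing bounds are nearly uninformative. Near any experiment with bounded outcomes and zero average interaction, the possible limits of identified sets are precisely the nonempty closed convex subsets of its own identified set. These gains can be very costly to obtain from data. For outcomes in $\{0,\dots,m\}$, estimating the sharp upper bound on the fraction who benefit, to a small fixed accuracy, takes $2^{\Theta(m)}$ observations in the worst case.

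*Keywords:* partial identification, supermodularity, distribution of treatment effects, minimax estimation. *JEL classification:* C14, C21.

## 1. Introduction

An experiment reveals the distribution of outcomes in each arm, but it does not reveal how many individuals gain from treatment. When two policies are randomized together, economic reasoning may add the information that they are complements: for each individual, one policy works at least as well when the other is present. Twinam (2017) formalizes this as *supermodularity*. He observes that it orders two treatment effect distributions, so that a Makarov bound on one can be transferred to the other. His Proposition 6 states that the resulting bounds are sharp.

They are not sharp in general, and section 7 gives an elementary counterexample. This paper studies how large the possible improvement is and what form it can take. I obtain three results.

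First, the sharp identified set can have any convex shape. Take an experiment with finitely many integer outcomes and zero average interaction. Choose any compact convex set of joint distributions that fit it and give positive probability to every additive response function. Proposition 1 perturbs the outcomes by an arbitrarily small amount so that this set is exactly the identified set for the rounded responses. Which set is obtained is controlled by an arbitrarily small reweighting of a single arm. Corollary 1 translates this into a statement about treatment effects, in experiments where Twinam's bounds say almost nothing.

Second, this behavior occurs near every experiment that has bounded outcomes, is compatible with supermodularity, and has zero average interaction. Proposition 2 characterizes all limits of nearby identified sets. Each limit can be reached using smooth densities and strictly supermodular populations.

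Third, the improvement can be statistically out of reach. With outcomes in $[0,1]$, no uniformly valid confidence set for the fraction who benefit has a shorter worst-case expected length than one that ignores the data. This is so even when length is evaluated only where that fraction is point identified. With outcomes on an integer scale $\{0,\dots,m\}$, such as test scores, proposition 3 shows that exponentially many observations in $m$ are necessary and sufficient to estimate the sharp upper bound uniformly. The sample size needed for Twinam's bounds does not depend on $m$.

These are worst-case results, and the exact constructions use singular outcome distributions. They do not concern Twinam's bounds on average effects.

Bounds on treatment effect distributions go back to Makarov (1982) and Williamson and Downs (1990); Fan and Park (2010) study their estimation. Firpo and Ridder (2019) show that the pointwise bounds are not jointly sharp. Kim (2014) incorporates support restrictions through optimal transport duality, and Côté and Wang (2026) construct extremal couplings under monotone response. For finite outcomes, Koch and Imai (2026) characterize the support restrictions that always point identify the joint distribution. I instead fix one restriction and ask which identified sets it can produce. Voronin (2025) shows that linear programming bounds with estimated constraint matrices cannot be estimated uniformly. The constraint matrix in proposition 3 is known, so the difficulty there has a different source.

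The closest mathematical precedent is the universality theorem of De Loera and Onn (2006). One of its steps represents any rational polytope by three-way tables with fixed one-way margins and a chosen list of forbidden cells. Here the support restriction cannot be chosen, the target need not be a polytope, and the marginals must stay near prescribed ones. Lemma 1 combines two familiar ideas: encoding matching constraints in digits (Garey and Johnson, 1979) and the polygon inequality for variables with constant sum (Wang and Wang, 2016). Alpers and Gritzmann (2006) prove related instability results in discrete tomography.

## 2. Notation and Setup

The treatment set is $T=\{00,10,01,11\}$. A response function is a vector $y=(y_{00},y_{10},y_{01},y_{11})$, and $z$ denotes the assigned treatment. The effect of interest and the individual interaction are
$$
\Delta=y_{10}-y_{00},\qquad D(y)=y_{00}+y_{11}-y_{10}-y_{01}.
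$$
A response function is *additive* if $D(y)=0$. I maintain the two assumptions of Twinam's Proposition 6.

**Assumption SPM** (Supermodularity). $D(y)\ge0$ almost surely.

**Assumption SI** (Statistical independence). Each $y_t$ is independent of $z$, and each treatment is assigned with positive probability.

Under SI, the data reveal the law $F_t$ of each $y_t$. An *experiment* is a list $F=(F_t)_{t\in T}$ of laws with bounded support. Its identified set $\mathcal I(F)$ consists of all joint laws with these marginals that satisfy SPM. This set is convex and weakly compact. The identified set of a parameter is its image under that parameter.

The *average interaction* $\mathrm E[D(y)]$ depends only on $F$. When it is zero, SPM forces
$$
D(y)=0\quad\text{almost surely.}\tag{2.1}
$$

For $s\in\{0,1\}$, let $L_s(q)$ and $U_s(q)$ be the infimum and supremum of the $q$-quantile of $y_{1s}-y_{0s}$ over all couplings of $F_{0s}$ and $F_{1s}$. These are the Makarov bounds. Twinam's bounds on the $q$-quantile of $\Delta$ are
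$$
\big[\,L_0(q),\ \min\{U_0(q),U_1(q)\}\,\big].\tag{2.2}
$$

## 3. Support Restrictions

Equation (2.1) is a single linear restriction. The next lemma shows that, after small noise is added to the outcomes, it can enforce any closed support restriction on four auxiliary variables $x_t$. I call these variables *marks*.

**Lemma 1.** *Let $X_t$, $t\in T$, be Polish spaces, let $R\subseteq\prod_tX_t$ be closed, and let $\varepsilon>0$. There are probability kernels $Q_t$ from $X_t$ to $[-\varepsilon,\varepsilon]$, with every $Q_t(x_t)$ symmetric about zero, that have the following properties.*

*(i) For any random $x$ with values in $R$, one can construct $u=(u_t)$ such that $D(u)=0$ and each $u_t$ has conditional law $Q_t(x_t)$ given $x$.*

*(ii) Let four pairs $(x_t,u_t)$ be defined on one probability space, with arbitrary dependence across $t$. If each $u_t$ has conditional law $Q_t(x_t)$ given $x_t$, and $D(u)=0$ almost surely, then $x\in R$ almost surely.*

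*Proof.* Write the complement of $R$ as a countable union of open boxes $\prod_tB_{jt}$, $j\ge1$. Give each mark a weight for each box:
$$
\omega_{jt}(x_t)=
\begin{cases}
2&\text{if }x_t\notin B_{jt},\\
4&\text{if }x_t\in B_{jt}\text{ and }t=00,\\
1&\text{if }x_t\in B_{jt}\text{ and }t\ne00.
\end{cases}
$$
Let $S_\omega$ be the set of vectors in $\{-1,0,1\}^{10}$ with exactly $2\omega$ nonzero entries. Given $x_t$, draw blocks $v_{jt}$ uniformly from $S_{\omega_{jt}(x_t)}$, independently over $j$. Concatenate them into a sequence of digits $b_1,b_2,\dots$, and let $Q_t(x_t)$ be the law of $\varepsilon\sum_l b_l6^{-l}$. This law is symmetric and supported in $[-\varepsilon,\varepsilon]$.

For (i), fix $j$ and put $W=\sum_t\omega_{jt}\le10$. Since $x$ is outside box $j$, we have $2\omega_{jt}\le W$ for every $t$. Indeed, if the weight of arm $00$ is 4, some other weight is 2 and $W\ge8$. Otherwise every weight is at most 2 and $W\ge5$.

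Form a list of length $2W$ in which each arm $t$ appears $2\omega_{jt}$ times consecutively. For $l=1,\dots,W$, positions $l$ and $l+W$ hold different arms. Give the first of these arms the entry $+1$ in coordinate $l$ and the second the entry $-1$. Set all other entries to zero. The four resulting vectors lie in the required sets and sum to zero.

Apply one uniformly random signed permutation of the coordinates to all four vectors, and then negate the vectors of arms $10$ and $01$. Each vector is now uniform on its set, and
$$
v_{j,00}+v_{j,11}-v_{j,10}-v_{j,01}=0.\tag{3.1}
$$
Doing this independently for every $j$ proves (i).

For (ii), almost surely $D(u)=\varepsilon\sum_lc_l6^{-l}$, where the integers $c_l\in[-4,4]$ are the corresponding contrasts of the digits. Since $4\sum_{l\ge1}6^{-l}<1$, a first nonzero $c_l$ could not be cancelled by later terms. Thus (3.1) holds for every $j$. If $x$ were in box $j$, then $v_{j,00}$ would have eight nonzero entries and the other three vectors would have six in total. This contradicts (3.1). ∎

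## 4. Identified Sets

Support restrictions only rule out response functions. To produce an arbitrary convex set, the data must also enforce inequalities on the *frequencies* of response functions.

Fix $m\ge1$, and let
$$
\Theta=\{\theta\in\{0,\dots,m\}^T: D(\theta)=0\}.
$$
I call its elements *types*. Write $[y]$ for $y$ with each coordinate rounded to the nearest integer.

**Proposition 1.** *Let $G$ be an experiment on $\{0,\dots,m\}$ and let $\eta>0$. Let $\mathcal P$ be the set of laws on $\Theta$ that have marginals $G$ and give each type probability at least $\eta$. Assume that $\mathcal P$ is nonempty, and fix $\varepsilon\in(0,1/4)$. One can assign an experiment $F^\Pi$ to every nonempty closed convex set $\Pi\subseteq\mathcal P$ so that:*

*(a) The identified set for the law of $[y]$ under $F^\Pi$ is exactly $\Pi$.*

*(b) All outcomes lie within $\varepsilon$ of an integer, the rounded marginals are $G$, and the average interaction is zero.*

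*(c) The laws in arms $00$, $10$ and $01$ do not depend on $\Pi$, and $F^\Pi_{11}\le(1+\varepsilon)F^{\Pi'}_{11}$ as measures for all $\Pi,\Pi'$.*

The construction tests each inequality defining $\Pi$ on a small part of the population. The marks in arms $00$ and $10$ force this part to be representative. The marks in arms $01$ and $11$ impose the inequality on it.

*Proof.* Enumerate the functions from $\Theta$ to $[0,1]\cap\mathbb Q$ as $g_1,g_2,\dots$. Write $\pi\cdot g_i=\sum_\theta\pi(\theta)g_i(\theta)$ and $h_i=\max_{\pi\in\Pi}\pi\cdot g_i$. By the separating hyperplane theorem, a probability vector $\pi$ satisfies
$$
\pi\in\Pi\iff \pi\cdot g_i\le h_i\ \text{ for all }i.\tag{4.1}
$$
Put $r=\eta/4$, $\delta=\varepsilon r$, $r_i=2^{-i}r$ and $\delta_i=2^{-i}\delta$. On the circle $\mathbb T=\mathbb R/\mathbb Z$, choose disjoint open arcs $J_i$ of length $\delta_i$. For each type $\theta$, choose an open subarc $J_{i\theta}\subseteq J_i$ of length $\delta_ig_i(\theta)$, possibly empty.

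*Step 1: The support restriction.* In arms $00$ and $10$, a mark is a pair $(\theta_t,\xi_t)\in\{0,\dots,m\}\times\mathbb T^\Theta$. In arms $01$ and $11$, it is a pair $(\theta_t,\kappa_t)\in\{0,\dots,m\}\times\{0,1,2,\dots\}$. Let $R$ be defined by four rules:

1. The vector $\theta=(\theta_t)$ belongs to $\Theta$.
2. The point $\xi_{10}$ equals $\xi_{00}$ with $\sqrt2$ added to the coordinate indexed by $\theta$.
3. Either $\kappa_{01}=0$ or $\kappa_{01}=\kappa_{11}$.
4. If $\xi_{00}(\theta)\in J_{i\theta}$, then $(\kappa_{01},\kappa_{11})=(0,i)$.

The set $R$ is closed because the arcs are open. An individual with $\xi_{00}(\theta)\in J_{i\theta}$ is said to be *selected for $i$*.

*Step 2: The experiment.* Define a law $H_t$ for each mark as follows. In every arm, $\theta_t$ has law $G_t$. In arms $00$ and $10$, the point $\xi_t$ is uniform and independent of $\theta_t$. In the other two arms, for $e\in\{0,\dots,m\}$ and $i\ge1$, set
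$$
H_{01}(e,i)=(m+1)r_i\mathbf 1\{e=0\},\qquad
H_{11}(e,i)=r_i+\delta_ih_i\mathbf 1\{e=0\}.\tag{4.2}
$$
The remaining mass at each $e$ goes to $\kappa_t=0$.

These remaining masses are nonnegative. A member of $\mathcal P$ gives mass at least $\eta$ to each type $\theta^e=(0,e,0,e)$. Hence $G_{01}(\{0\})\ge(m+1)\eta$ and $G_{11}(\{e\})\ge\eta$, whereas $r+\delta\le\eta/2$.

Apply lemma 1 to $R$. Draw a mark $x_t$ from $H_t$, draw $u_t$ from $Q_t(x_t)$, and let $F_t^\Pi$ be the law of $\theta_t+u_t$. The noise has mean zero, so (b) holds.

Only $H_{11}$ depends on $\Pi$. Its atom at $(0,i)$, $i\ge1$, lies in $[r_i,(1+\varepsilon)r_i]$. Its atom at $(0,0)$ is at least $\eta/2$ and varies by at most $\delta=\varepsilon\eta/4$. The other atoms are fixed. This gives the inequality in (c) for $H_{11}$, and applying a fixed kernel preserves it.

*Step 3: Every compatible law lies in $\Pi$.* Let $y$ have a law in $\mathcal I(F^\Pi)$. For each $t$, draw $(x_t,u_t)$ from its conditional law given $\theta_t+u_t=y_t$ in the construction of step 2. Then $\theta=[y]$.

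By (2.1), $D(\theta)+D(u)=0$. The first term is an integer and the second has absolute value below one, so both vanish. Lemma 1(ii) now shows that the marks obey rules 1–4 almost surely.

Let $\pi$ be the law of $\theta$. For a type $\vartheta$, define a measure on $\mathbb T$ by
$$
\nu_\vartheta(A)=P\big(\theta=\vartheta,\ \xi_{00}(\vartheta)\in A\big).
$$
Both $\xi_{00}(\vartheta)$ and $\xi_{10}(\vartheta)$ are uniform. By rule 2 they differ only when $\theta=\vartheta$. Consequently
$$
\int\big[\phi(a+\sqrt2)-\phi(a)\big]\,\nu_\vartheta(da)=0
$$
for every continuous $\phi$. Taking $\phi$ to be the characters of the circle shows that all nonconstant Fourier coefficients of $\nu_\vartheta$ vanish. Thus $\nu_\vartheta$ is $\pi(\vartheta)$ times the uniform law. The probability of being selected for $i$ is therefore exactly $\delta_i\,\pi\cdot g_i$.

Rule 3 gives $\{\kappa_{01}=i\}\subseteq\{\kappa_{11}=i\}$. By rule 4, everyone selected for $i$ belongs to the second event and not to the first. Using (4.2),
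$$
\delta_i\,\pi\cdot g_i\le P(\kappa_{11}=i)-P(\kappa_{01}=i)=\delta_ih_i.
$$
Hence $\pi\in\Pi$ by (4.1).

*Step 4: Every law in $\Pi$ is compatible.* Fix $\pi\in\Pi$. Draw $\theta$ from $\pi$, draw $\xi_{00}$ uniformly and independently, and define $\xi_{10}$ by rule 2. The marks in these two arms have the required laws.

Let $N_i(e)$ be the probability of being selected for $i$ and having $\theta_{11}=e$. Put $N_i=\sum_eN_i(e)=\delta_i\,\pi\cdot g_i\le\delta_ih_i$. Assign $(\kappa_{01},\kappa_{11})$ as follows:

- Give $(0,i)$ to everyone selected for $i$.
- Give $(0,i)$ to a further mass $\delta_ih_i-N_i$ of unselected individuals of type $\theta^0$.
- For each $e$, give $(i,i)$ to a mass $r_i-N_i(e)+N_i\mathbf 1\{e=0\}$ of unselected individuals of type $\theta^e$.
- Give $(0,0)$ to everyone else.

These masses are nonnegative because $N_i(e)\le\delta_i\le r_i$. Summed over $i$, they use at most $r+\delta\le\eta/2$ of the unselected mass of any one type. At least $\eta(1-\delta)\ge\eta/2$ is available, so the groups can be chosen disjoint.

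The mass with $\kappa_{01}=i$ is $(m+1)r_i$, and all of it has $\theta_{01}=0$. The mass with $(\theta_{11},\kappa_{11})=(e,i)$ is $r_i+\delta_ih_i\mathbf 1\{e=0\}$. The marks therefore have laws $H_t$ and lie in $R$. Lemma 1(i) supplies noise $u$ such that $y=\theta+u$ is additive and has marginals $F^\Pi$. Its rounding has law $\pi$. ∎

Proposition 1 concerns the joint law of all four outcomes. The following corollary specializes it to the treatment effect and compares the result with (2.2).

**Corollary 1.** *Fix thresholds $w_1<\dots<w_d$, a number $\gamma\ge0$, and $\varepsilon\in(0,1/4)$. Let $K_0$ be a nonempty compact convex subset of $\{p:0<p_1<\dots<p_d<1\}$. One can assign an experiment $F^K$ to every nonempty closed convex $K\subseteq K_0$, all supported on one bounded interval and all with average interaction $\gamma$, so that:*

*(a) The identified set for $\big(P(\Delta\le w_1),\dots,P(\Delta\le w_d)\big)$ is exactly $K$.*

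*(b) The interval (2.2) contains $[w_1,w_d]$ for every $q\in[\varepsilon,1-\varepsilon]$.*

*(c) Any two of these experiments agree in three arms and are within $\varepsilon$ in total variation in the fourth.*

*Proof.* See the appendix. ∎

With two thresholds, for example, the identified set can be a point, a segment or a disk. It need not be describable by finitely many polynomial inequalities. The outcome range in the construction depends on the parameters, and a positive $\gamma$ is carried by a small subgroup.

The next result starts from a given experiment. Distances between joint laws are measured in the bounded Lipschitz metric, which metrizes weak convergence. Sets of laws converge in the associated Hausdorff distance.

**Proposition 2.** *Let $F$ be an experiment with zero average interaction, and let $\Pi$ be a nonempty weakly closed set of laws on $\mathbb R^4$. The following are equivalent:*

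*(a) $\Pi$ is a convex subset of $\mathcal I(F)$.*

*(b) There are experiments $F^n$ converging weakly to $F$ such that the sets $\mathcal I(F^n)$ are nonempty and converge to $\Pi$.*

*In that case, each $F^n$ can be chosen to have infinitely differentiable densities and to be generated by a population with $D(y)>0$ almost surely.*

*Proof.* See the appendix. ∎

Suppose, for instance, that all four arms are uniform on $[0,1]$. Any coupling of $y_{00}$ and $y_{10}$ is compatible with SPM, since one can set $y_{01}=y_{00}$ and $y_{11}=y_{10}$. Supermodularity therefore says nothing about $\Delta$. Yet for each of these couplings, there are smooth experiments converging to the uniform one whose identified sets shrink to that coupling.

## 5. Estimation

Let $\beta=P(\Delta>0)$ be the fraction who benefit. Suppose that $n$ independent observations are drawn from each arm. The experiments in corollary 1 are hard to distinguish, which limits inference on $\beta$.

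**Corollary 2.** *Fix $n$. Suppose a confidence set covers $\beta$ with probability at least $1-\alpha$ for every supermodular population with outcomes in $[0,1]$. Then the supremum of its expected length, over experiments in which $\beta$ is point identified and equal to $1/2$, is at least $1-\alpha$.*

*Proof.* Apply corollary 1 with the single threshold $0$ and $K_0=[\varepsilon,1-\varepsilon]$. Rescale all outcomes into $[0,1]$, which leaves $\beta$ unchanged. For each $p\in K_0$, the samples from $F^{\{p\}}$ and $F^{\{1/2\}}$ are within $n\varepsilon$ in total variation. Under $F^{\{1/2\}}$, the confidence set thus contains $1-p$ with probability at least $1-\alpha-n\varepsilon$. Integrating over $p$ bounds its expected length below by $(1-2\varepsilon)(1-\alpha-n\varepsilon)$. Let $\varepsilon\to0$. ∎

The same expected length is achieved by reporting $[0,1]$ with probability $1-\alpha$ and the empty set otherwise.

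This argument needs outcomes recorded with unlimited precision. I now turn to outcomes in $\{0,\dots,m\}$. Let $\overline\beta(F)$ be the maximum of $\beta$ over $\mathcal I(F)$, and define the minimax risk
$$
\mathcal R(m,n)=\inf_{\hat b}\ \sup_F\ \mathrm E_F\big|\hat b-\overline\beta(F)\big|.
$$
The supremum is over experiments on $\{0,\dots,m\}$ with $\mathcal I(F)\neq\emptyset$.

**Proposition 3.** *For all $m\ge48$ and $n\ge1$,*
$$
\frac1{288}\min\left\{1,\frac{2^{m/48}}{\sqrt n}\right\}
\ \le\ \mathcal R(m,n)\ \le\
4\cdot25^{m+1}\sqrt{\frac{m+1}{n}}.
$$
*In particular, the sample size needed to achieve any fixed positive risk below $1/288$ is $2^{\Theta(m)}$.*

The lower bound uses a population divided into layers of geometrically decreasing size. Changing the responses in one layer disturbs the marginals, but the disturbance can be cancelled by a change in the next layer. Only the disturbance left by the last layer is observable.

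*Proof.* The upper bound is proved in the appendix. For the lower bound, put $k=\lfloor m/24\rfloor-1\ge1$.

*Step 1: Two populations.* Describe an additive response function by integers $A,B,C,E$ with $E=A+B+C$, setting
$$
y=(12k+24-A,\ \ 12k+B,\ \ 24+C,\ \ E).
$$
Then $\Delta=A+B-24$.

Layers $j=0,\dots,k$ have masses $p_j$ summing to one, with $p_0=p_1$ and $p_{j+1}=p_j/2$ for $j\ge1$. Thus $1/3<p_1\le1/2$ and $p_k\le2^{-k}$.

Let $s_j=2$ for even $j$ and $s_j=3$ for odd $j$. Define *link $j$* to be the set of values $6j+\{0,\pm s_j\}$, taken by $B$ when $j$ is even and by $C$ when $j$ is odd. In layer $j$, one of $B,C$ takes a value $6j+x$ in link $j$, and the other takes a value $6(j+1)+x'$ in link $j+1$. The remaining variables are
$$
A=12j+a,\qquad E=24j+6+e,\qquad\text{where } e=a+x+x'.
$$
Write $u=s_j$ and $v=s_{j+1}$. In each of two populations, layer $j$ is uniform on the following values of $(a,x,x',e)$.

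| | Population $P_0$ | Population $P_1$ |
|---|---|---|
| $j=0$ | $(0,0,0,0)$ | $(0,0,v,v)$ |
| | $(v,0,0,v)$ | $(v,0,-v,0)$ |
| $j\ge1$ | $(0,u,0,u)$ | $(0,0,v,v)$ |
| | $(u,u,0,2u)$ | $(u,0,0,u)$ |
| | $(u+v,-u,0,v)$ | $(u+v,0,0,u+v)$ |
| | $(2u+v,-u,0,u+v)$ | $(2u+v,0,-v,2u)$ |

All outcomes lie in $\{0,\dots,24k+24\}\subseteq\{0,\dots,m\}$.

*Step 2: Their marginals nearly agree.* Within each layer, the laws of $A$ and $E$ are the same in the two populations. So is the distribution on link $0$.

For $1\le j\le k$, link $j$ has total mass $p_{j-1}+p_j$. Under $P_0$, each of its two outer points receives mass $p_j/2$ from layer $j$. Under $P_1$, each receives mass $p_j/2$ from layer $j-1$.

The marginals thus differ only on link $k+1$. Its three points have masses $(0,p_k,0)$ under $P_0$ and $(p_k/4,p_k/2,p_k/4)$ under $P_1$.

*Step 3: Their values of $\beta$ differ.* In both populations, nobody in layer $0$ benefits, and everybody in layers $j\ge2$ does. In layer $1$ we have $\Delta=a+x'$. This is positive for three of the four response functions under $P_0$ and for all four under $P_1$. Hence
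$$
\beta(P_1)-\beta(P_0)=p_1/4>1/12.\tag{5.1}
$$

*Step 4: The marginals of $P_0$ identify it.* Any supermodular law with these marginals satisfies $E=A+B+C$, by (2.1). I recover its layers in descending order. Suppose the layers above $j\ge1$ have been recovered and removed. The remaining measure has the marginals of layers $0,\dots,j$ of $P_0$.

In this measure, $A\le12j+8$, the variable carrying link $j$ is at most $6j+u$, and the variable carrying link $j+1$ is at most $6j+6$. If $A$ takes a value from a lower layer, its bound falls by 12. If $B$ or $C$ takes a value from a lower link, its bound falls by at least $12-v$. In any of these cases,
$$
E\le 24j+14+u-(12-v)=24j+7.
$$
The values of $E$ in layer $j$ are at least $24j+8$. Individuals with those values must therefore have $A$ in layer $j$, with $x'=0$ and $e-a=x\in\{0,\pm u\}$.

Since $v$ is not a multiple of $u$, the value $e=2u$ requires $a=u$, and $e=v$ requires $a=u+v$. Each value of $a$ and of $e$ has mass $p_j/4$, so these two values of $a$ are used up. Then $e=u$ requires $a=0$, and $e=u+v$ requires $a=2u+v$. This recovers layer $j$ of $P_0$.

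When only layer $0$ remains, $B$ and $C$ are constant, so that layer is determined as well.

*Step 5: The risk bound.* I apply Le Cam's two-point method (Tsybakov, 2009, chapter 2). For $\lambda\in[0,1]$, let $F^\lambda$ be the marginals of $(1-\lambda^2)P_0+\lambda^2P_1$. Step 4 and (5.1) give $\overline\beta(F^1)-\overline\beta(F^0)>1/12$.

The only masses that depend on $\lambda$ are $p_k(\lambda^2/4,\,1-\lambda^2/2,\,\lambda^2/4)$. The function $\sqrt{1-\lambda^2/2}$ has Lipschitz constant $1/\sqrt2$ on $[0,1]$. So the squared Hellinger distance $\sum(\sqrt f-\sqrt{f'})^2$ between $F^\lambda$ and $F^{\lambda'}$ in the affected arm is at most $p_k(\lambda-\lambda')^2$. The two samples are then within $\sqrt{np_k}\,|\lambda-\lambda'|$ in total variation.

Divide $[0,1]$ into $J=\lceil2\sqrt{np_k}\,\rceil$ equal intervals. At the endpoints of one of them, the values of $\overline\beta$ differ by more than $1/(12J)$, while the samples are within $1/2$ in total variation. The risks of any estimator at these two experiments sum to at least $1/(24J)$. Hence $\mathcal R(m,n)\ge1/(48J)$.

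Finally, $p_k\le2^{-k}\le4\cdot2^{-m/24}$ gives $J\le6\max\{1,\sqrt n\,2^{-m/48}\}$. ∎

By comparison, the Makarov bounds on $\beta$ and Twinam's refinement are maxima and minima of differences of marginal distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, their plug-in estimators have risk $O(n^{-1/2})$ uniformly in $m$.

## 6. Instrumental Variables and Larger Designs

Twinam's Proposition 7 concerns a *quantile supermodular instrumental variable*, a covariate in which the conditional quantiles of the treatment effect are nondecreasing. Consider one randomized binary treatment and a binary instrument. Let $F_{0s}$ and $F_{1s}$ be the control and treated outcome laws at instrument value $s$. His bounds at $s=0$ are again (2.2).

The identified set for the effect distribution at $s=0$ equals the identified set for the law of $\Delta$ under SPM. In one direction, a supermodular joint law provides two couplings whose effects are stochastically ordered. Conversely, given two such couplings, generate both effects by applying their quantile functions to one uniform variable. Then draw each outcome pair conditionally on its effect. The resulting joint law satisfies SPM. Corollaries 1 and 2, proposition 3, and the example in section 7 therefore apply to this instrument as well.

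The constructions also embed in any finite sublattice of $\mathbb R^L$ that is not a chain. Choose incomparable treatments $a,b$ and coordinates $i,j$ with $a^i>b^i$ and $b^j>a^j$. The map
$$
\varphi(t)=\big(\mathbf 1\{t^i\ge a^i\},\ \mathbf 1\{t^j\ge b^j\}\big)
$$
preserves meets and joins, and it sends $\{a\wedge b,a,b,a\vee b\}$ bijectively onto $T$. Give arm $t$ the law $F_{\varphi(t)}$. Supermodular responses on the larger lattice restrict to these four treatments, and supermodular responses on $T$ extend through $\varphi$. The identified set for the four corresponding outcomes is thus $\mathcal I(F)$.

## 7. Illustration

The bounds (2.2) can be far from sharp even for familiar distributions. Let $F_{00}$, $F_{10}$ and $F_{01}$ be uniform on $[-1,1]$, and let $F_{11}$ be uniform on $[-3,3]$. The average interaction is zero, so $y_{11}=y_{10}+y_{01}-y_{00}$.

The $L^2$ norm of $y_{11}$ is the sum of the three equal norms on the right. Equality in the triangle inequality forces $y_{10}=y_{01}=-y_{00}$, and this coupling does have the stated marginals. Hence $\Delta$ is uniform on $[-2,2]$, and its $q$-quantile is point identified as $4q-2$.

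The formulas of Williamson and Downs (1990) give $L_0(q)=2q-2$, $U_0(q)=2q$ and $U_1(q)=6q-2$.

| $q$ | Makarov bounds | Bounds (2.2) | Identified set |
|---|---|---|---|
| $0.25$ | $[-1.5,\ 0.5]$ | $[-1.5,\ -0.5]$ | $\{-1\}$ |
| $0.50$ | $[-1,\ 1]$ | $[-1,\ 1]$ | $\{0\}$ |
| $0.75$ | $[-0.5,\ 1.5]$ | $[-0.5,\ 1.5]$ | $\{1\}$ |

The bounds in Twinam's Propositions 6 and 7 are valid here, but neither endpoint of (2.2) is sharp at any $q\in(0,1)$.

## 8. Conclusion

Supermodularity can reveal much more about a treatment effect distribution than the transfer of Makarov bounds suggests. With only four arms, it can produce any compact convex identified set in the interior of the feasible region at finitely many thresholds. In the worst case, however, learning the sharp bound takes a sample exponential in the number of outcome levels. Simple outer bounds such as Twinam's avoid that cost. It remains open which quantitative conditions, such as a uniform smoothness bound combined with a lower bound on individual interactions, would allow the sharp bounds to be estimated from moderate samples.

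## Appendix: Proofs

**Proof of corollary 1.** Let $O=\{p:0<p_1<\dots<p_d<1\}$, an open simplex. Choose $\rho\in(0,\varepsilon/2)$ with $K_0/(1-\rho)\subset O$.

The thresholds divide the line into $d+1$ intervals. Choose a grid $\tau+\sigma\mathbb Z$, $\sigma>0$, that avoids the thresholds and has a point $\tau+\sigma a_j$ in the $j$th interval, for $j=0,\dots,d$. For a law $\pi$ on $\Theta$, define
$$
\Psi(\pi)=\big(\pi\{\tau+\sigma(\theta_{10}-\theta_{00})\le w_l\}\big)_{l=1}^d .
$$

Let every $G_t$ be uniform on $\{0,\dots,m\}$. Let $\pi_j$ be the law of $(V,V',V,V')$, where $V$ is uniform and $V'=V+a_j \bmod (m+1)$. As $m\to\infty$, the points $\Psi(\pi_j)$ converge to the $d+1$ vertices of the closure of $O$.

There is also a law $\bar\pi$ with marginals $G$ and full support on $\Theta$. By symmetry, the uniform law on $\Theta$ has the same marginal $\mu$ in all four arms. To obtain $\bar\pi$, multiply that law by $1/(m+1)$ and add mass $(1-\mu(a))/(m+1)$ at each constant type $(a,a,a,a)$.

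A compact subset of an open simplex stays inside it when the vertices move slightly. So for large $m$ and small $\lambda>0$, the convex hull of the points $\Psi((1-\lambda)\pi_j+\lambda\bar\pi)$ contains $K_0/(1-\rho)$. Take $m$ also large enough that each $\pi_j$ has $V'-V=a_j$ with probability above $1-\varepsilon/2$. Set $\eta=\lambda\min_\theta\bar\pi(\theta)$ and
$$
\Pi_K=\{\pi\in\mathcal P:\Psi(\pi)\in K/(1-\rho)\}.
$$
This set is nonempty, closed and convex, and its image under $\Psi$ is $K/(1-\rho)$.

Apply proposition 1 with a tolerance $\varepsilon'\le\varepsilon$ such that $2\sigma\varepsilon'$ is smaller than the distance from the grid to the thresholds. Multiply all outcomes by $\sigma$, and add $\tau$ in arms $10$ and $11$. This preserves the sign of $D$. The noise cannot move an effect across a threshold, so the vector in (a) now has identified set $K/(1-\rho)$.

Choose $M>|w_d|$ such that all these outcomes lie in $[-M,M]$. Obtain $F^K$ by mixing in, with weight $\rho$, the response function
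$$
y^*=(-4M,\ 4M,\ 4M,\ 12M+\gamma/\rho).
$$
The average interaction becomes $\gamma$. Under SPM, each of the events $y_{00}=-4M$, $y_{10}=4M$ and $y_{01}=4M$ implies $y_{11}\ge2M$, and hence $y_{11}=y^*_{11}$. All four events have probability $\rho$, so they coincide almost surely.

The compatible laws are therefore exactly the mixtures of the previous compatible laws with mass $\rho$ at $y^*$. The effect at $y^*$ exceeds $w_d$, which proves (a). Part (c) follows from proposition 1(c).

For (b), a coupling of two rounded marginals extends to a coupling of the actual marginals by drawing each outcome conditionally on its rounded value. The added atoms are paired with each other. Starting from $\pi_0$ gives a coupling of $F^K_{00}$ and $F^K_{10}$ whose effect is below $w_1$ with probability above $1-\varepsilon$. Hence $L_0(q)\le w_1$ for $q\le1-\varepsilon$. Starting from $\pi_d$ gives, for each $s$, a coupling of $F^K_{0s}$ and $F^K_{1s}$ whose effect exceeds $w_d$ with probability above $1-\varepsilon$. Hence $U_s(q)\ge w_d$ for $q\ge\varepsilon$. ∎

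**Proof of proposition 2.** First, whenever experiments $H^n$ converge weakly to an experiment $H$ and the sets $\mathcal I(H^n)$ are nonempty,
$$
\sup_{\pi\in\mathcal I(H^n)}\operatorname{dist}\big(\pi,\mathcal I(H)\big)\to0.\tag{A.1}
$$
Indeed, any sequence $\pi_n\in\mathcal I(H^n)$ is tight. Each of its limit points has marginals $H$ and is supported on the closed set $\{D\ge0\}$.

Assume (b). Then $\Pi\subseteq\mathcal I(F)$ by (A.1). The bounded Lipschitz metric comes from a norm, so a closed Hausdorff limit of convex sets is convex. This gives (a).

Now assume (a), and rescale the outcomes into $[0,1]$. Every law in $\Pi$ is supported on additive response functions, by (2.1). I round these while preserving additivity, using systematic sampling (Madow, 1949).

Put $(x_1,\dots,x_4)=m(y_{00},y_{11},-y_{10},-y_{01})$. Let $S_l$ denote its partial sums, so that $S_0=S_4=0$. With $V$ independent and uniform on $[0,1)$, replace $x_l$ by
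$$
\lfloor S_l+V\rfloor-\lfloor S_{l-1}+V\rfloor.
$$
The four replacements sum to zero. Each lies in $\{\lfloor x_l\rfloor,\lceil x_l\rceil\}$ and has conditional mean $x_l$, so its conditional law depends only on $x_l$. Restoring the signs gives a type $\theta\in\Theta$ with $|\theta_t-my_t|<1$. This operation is affine on laws, and it sends all members of $\Pi$ to laws with the same marginals.

Mix each resulting law with the uniform law on $\Theta$, giving the latter weight $1/m$, and take the closure of the resulting set. Proposition 1 applies to this set with $\eta=1/(m|\Theta|)$. Divide the outcomes of the experiment it provides by $m$, and call the result $\tilde F^m$. The rounding, the mixing and the noise each move a rescaled law by $O(1/m)$. Thus $\mathcal I(\tilde F^m)\to\Pi$, and taking marginals gives $\tilde F^m\to F$.

To obtain smooth densities, let $W$ be an independent variable with a compactly supported, infinitely differentiable density. Let $\tilde F^{m,\delta}_t$ be the law of $y_t+\delta W+\delta\mathbf 1\{t=11\}$, where $y_t$ has law $\tilde F^m_t$. Using the same $W$ in all arms turns each member of $\mathcal I(\tilde F^m)$ into a member of $\mathcal I(\tilde F^{m,\delta})$ that is within $O(\delta)$ of it and has $D=\delta>0$. Together with (A.1), this gives $\mathcal I(\tilde F^{m,\delta})\to\mathcal I(\tilde F^m)$ as $\delta\to0$. Choosing $\delta$ sufficiently small for each $m$ completes the proof. ∎

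**Proof of the upper bound in proposition 3.** The sharp bound is the value of the linear program
$$
\max\{c\cdot\pi: M\pi=f,\ \pi\ge0\}.
$$
Its variables are indexed by the supermodular response functions in $\{0,\dots,m\}^T$. The vector $c$ indicates $\Delta>0$, and $f$ lists the marginal probabilities. Delete redundant equations. Then $M$ is a zero-one matrix of full row rank $\ell\le4(m+1)$, with at most four ones in each column.

Let $\mathcal V$ be the finite set of vertices of $\{\psi:M^\top\psi\ge c\}$. By linear programming duality, $\overline\beta(F)=\min_{\psi\in\mathcal V}\psi\cdot f$ whenever $\mathcal I(F)$ is nonempty.

Each vertex solves a nonsingular $\ell\times\ell$ zero-one system with at most four ones in each row. In Cramer's rule, the denominator is a nonzero integer. Each numerator is the determinant of a zero-one matrix with at most five ones in each row. Hadamard's inequality therefore gives $\|\psi\|_\infty\le5^{\ell/2}\le25^{m+1}$.

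Let $\hat f$ be the vector of empirical frequencies, and set $\hat b=\min_{\psi\in\mathcal V}\psi\cdot\hat f$. Then
$$
\mathrm E_F\big|\hat b-\overline\beta(F)\big|
\le25^{m+1}\,\mathrm E_F\|\hat f-f\|_1
\le4\cdot25^{m+1}\sqrt{\frac{m+1}{n}},
$$
where the last step applies the Cauchy–Schwarz inequality in each arm. ∎
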